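# Small Second Waves Make Epidemic Outcomes and Strategy Comparisons Gaussian on Every Directed Network

Claude

*Autonomous unpublished manuscript*

**Abstract.** Mitigation strategies are often compared by simulation, with statistical tools that treat the outcome of an established epidemic as Gaussian. We bound the error of this assumption for the final outcome of every independent cascade, on any directed network and with any transmission probabilities. Let $R$ be the *second wave*: the largest additional burden that one more introduction could cause after the epidemic has ended. In a model of size $n$, the outcome is within Wasserstein distance $C\|R\|_4\log^3 n$ of the Gaussian with the same mean and variance. A corresponding bound holds for the difference between strategies simulated with common random numbers, however much of the variance cancels. It extends to censored runs, with additional terms for the fade-out threshold and the probability of establishment. We show that a factor of order $\log n/\log\log n$ is necessary. Finally, we bound the error made by transferring Gaussian guarantees for any fixed-budget bandit algorithm to such simulations, once Gaussian noise is added to the rewards.

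## 1 Introduction

Choosing between vaccination policies requires an estimate of the harm that each would prevent. Individual-based models provide such estimates, but their output is random and each run is expensive. A decision based on a few runs therefore depends on what is known in advance about the outcome distribution.

Libin et al. [1] treat this decision as a best-arm identification problem. They discard runs in which the epidemic fades out and model the remaining outcomes as Gaussian with a small variance. Their posteriors, regret bound and confidence statistic all depend on this step. Their method is intended for any contact network, whereas the classical central limit theorems concern particular population structures. On other networks, non-Gaussian limits can occur [11].

This leaves two questions. What makes the outcome Gaussian on a network with no symmetry or regular structure? And does the same property suffice for the *difference* between two strategies, which determines the decision? The second question does not reduce to the first. When strategies share random numbers, most of their fluctuations may cancel, and separate limit theorems say nothing about what remains.

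In this paper, we answer both questions for final outcomes of independent cascades. It suffices that the epidemic leaves no room for a large second wave: the fourth-moment norm of the second wave, multiplied by $\log^3 n$, should be small compared with the standard deviation of the quantity of interest. We extend the bound to censored runs and derive its consequence for bandit algorithms. We also bound the second wave in a heterogeneous mixing model, and show that the logarithmic factor cannot be removed.

## 2 Background

### 2.1 Independent cascades

Consider a finite set of independent *coins*. Coin $e$ is open with probability $p_e$, and $\omega$ denotes the set of open coins. A *cascade* [2] consists of:

- a finite directed graph on a node set $V$, with parallel arcs allowed;
- an assignment of distinct coins to some of its arcs, the other arcs being permanently open;
- a seed set $S\subseteq V$ and weights $c_v\ge0$.

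The infected set $F$ contains the nodes reachable from $S$ along open arcs. The *outcome* is $Z=c(F)=\sum_{v\in F}c_v$.

We represent $K$ strategies by $K$ cascades with outcomes $Z_1,\dots,Z_K$. Their graphs, seeds and weights may differ, and different cascades may share coins in any way. The *size* $n\ge2$ is an upper bound on both the number of coins and the number of nodes in each cascade.

### 2.2 Modeling epidemics and strategies

The final outcome of an SIR epidemic is determined by reachability in a random directed graph [3]. Auxiliary nodes of weight zero allow random infectivity to be expressed with independent arcs.

Suppose that individual $i$ has an independent total infectivity $I_i$ with values $0=x_0<\dots<x_m$. Given these values, it contacts each $j$ independently with probability $1-e^{-I_i\lambda_{ij}}$. Introduce a chain $i=i_0\to i_1\to\dots\to i_m$ whose $l$th arc has probability $\mathbb P(I_i\ge x_l\mid I_i\ge x_{l-1})$. Add arcs $i_l\to j$ with probability $1-e^{-(x_l-x_{l-1})\lambda_{ij}}$. This cascade has the required law, and the rates $\lambda_{ij}$ are arbitrary.

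A leaky vaccine changes the rates. An all-or-nothing vaccine places one random arc in front of the individual.

Paired simulations [4] also fit this framework. Suppose that one uniform random number is compared with strategy-dependent probabilities $p^{(1)}\le\dots\le p^{(K)}$. Use $K$ coins with $\prod_{l\le k}(1-p_{e_l})=1-p^{(k)}$, and give strategy $k$ parallel arcs for the first $k$ of them.

### 2.3 Distance to the Gaussian

The Wasserstein distance $W_1$ is the smallest expected absolute difference over all couplings of two distributions. We write $\|X\|_p=(\mathbb E|X|^p)^{1/p}$ and
$$d(X)=W_1\big(\mathrm{Law}(X),\ \mathcal N(\mathbb EX,\operatorname{Var}X)\big).$$
Thus $d(X)$ is measured in the units of the outcome, e.g., cases. If $d(X)=o(\sqrt{\operatorname{Var}X})$, then $X$ is asymptotically normal. Means and standard deviations differ by at most the $L^2$ distance, so
$$d(X)\le d(X')+3\|X-X'\|_2.\tag{1}$$

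## 3 Related work

Central limit theorems for major outbreaks are known for homogeneous mixing [5], finitely many types [6], households [7] and configuration networks [8]. Recent work on giant components treats finite-type inhomogeneous graphs [9] and develops local approximation methods [10]. Each of these results concerns a particular family of models.

For general cascades, Sadeh et al. [12] bound the variance using the number of steps and the influence of one node in a fully susceptible population. Our bounds use its influence *after* the epidemic, which can be small even when the epidemic is supercritical.

Our proof builds on several earlier ideas. Lemma 1 is a weighted, directed form of the fluctuation argument of Aizenman, Kesten and Newman [13]. Hutchcroft [14] combined that argument with randomly marked nodes, known as a ghost field, which we also use. The normal approximation follows the approach of second-order Poincaré inequalities [15, 16], with a martingale covariance formula as in [17]. Our main new estimate is the bound on second differences in Lemma 3.

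## 4 Methods

### 4.1 The second wave

For a node $v$, let $A_v$ be the set of nodes outside $F$ that are reachable from $v$ along open arcs. It is empty if $v\in F$. We define the *second wave* as
$$R=\max_{v\in V}c(A_v).$$
The maximum includes auxiliary nodes, and can be computed from one realization of the network. We will repeatedly use the following observation:
$$\text{adding a total of } m \text{ seeds and open arcs increases } Z \text{ by at most } mR.\tag{2}$$
Indeed, every newly infected node lies in some $A_v$, where $v$ is a new seed or the head of a new arc.

### 4.2 Outcome distribution

**Theorem 1.** *There is an absolute constant $C$ with the following property. Consider any cascades of size $n$ on shared coins, with outcomes $Z_k$ and second waves $R_k$. For all real $\theta_1,\dots,\theta_K$,*
$$d\Big(\sum_k\theta_kZ_k\Big)\le C\log^3n\,\sum_k|\theta_k|\,\|R_k\|_4.$$
*Moreover, if cascade $k$ has total weight at most $N$, then $\operatorname{Var}Z_k\le CN\|R_k\|_4\log^3n$.*

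In particular, the number of cases averted, $Z_1-Z_2$, is Gaussian up to $C(\|R_1\|_4+\|R_2\|_4)\log^3n$ cases. This error does not grow when pairing reduces the variance.

Joint normality follows by the Cramér–Wold device. Take a fixed number of outcomes or pairwise differences, with covariance matrix $\Sigma$. If $\max_k\|R_k\|_4\log^3n=o(\sqrt{\lambda_{\min}(\Sigma)})$, then their centered vector, multiplied by $\Sigma^{-1/2}$, converges to a standard Gaussian vector.

The proof has to overcome two difficulties. First, a directed network has no partition into clusters, and the sets $A_v$ can overlap arbitrarily. We control unions of forward and backward reachable sets, and combine the two bounds by a covering argument. Second, a difference of outcomes is not monotone in the coins. An integration by parts lets us express the error terms through the variance of the difference itself.

### 4.3 Epidemic fade-out threshold

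An epidemic that fades out may leave a very large second wave. We therefore need a bound that involves only established runs.

A *start-up phase with threshold $T_0\ge1$* first draws seed sets of at most $T_0$ nodes each, independently of the coins. It then inspects coins one at a time, by any adaptive rule, and stops at the latest when it has found $T_0$ open coins.

For example, a start-up phase can decide whether an outbreak reaches $T_0$ nodes, by testing arcs from infected to uninfected nodes. To decide this for two strategies, threshold $2T_0$ suffices.

**Theorem 2.** *Let $\mathcal E$ be an event of probability $\pi>0$ that is determined by a start-up phase with threshold $T_0$. Under the conditional law given $\mathcal E$,*
$$d\Big(\sum_k\theta_kZ_k\Big)\le C\Big(\log^3n+T_0+\log\frac1\pi\Big)\sum_k|\theta_k|\;\mathbb E[R_k^4\mid\mathcal E]^{1/4},$$
*where $C$ is an absolute constant.*

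### 4.4 Best-arm identification with a fixed budget

Let each pull of an arm return a fresh sample of an outcome or a paired difference, possibly censored. Suppose that Theorem 1 or 2 gives $d\le\varepsilon$ for every arm. Write $\mu_j$ and $\sigma_j^2$ for the mean and variance of arm $j$.

**Corollary 1.** *Add independent $\mathcal N(0,\tau^2)$ noise to each reward. For any adaptive algorithm with budget $T$, the law of its entire history is within total variation distance $T\varepsilon/\tau$ of its law on the bandit with arms $\mathcal N(\mu_j,\sigma_j^2+\tau^2)$.*

*Proof.* The total variation distance between $\mathcal N(x,\tau^2)$ and $\mathcal N(y,\tau^2)$ is at most $|x-y|/\tau$. Averaging over an optimal coupling bounds the distance for one reward by $\varepsilon/\tau$. Couple the two runs until their first disagreement. ∎

When $T\varepsilon\ll\tau\ll\min_j\sigma_j$, both the added noise and the transfer error are negligible. Gaussian guarantees for the probability of a correct recommendation, or for the coverage of a confidence statement, then carry over.

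## 5 Examples

### 5.1 Heterogeneous mixing

Our first example requires no symmetry, finite set of types or limiting kernel.

**Proposition 1.** *Fix $\gamma\in(0,1)$. Consider two cascades on $N$ nodes, of size at most $N^3$, with weights in $[0,1]$ and fixed nonempty seed sets of at most $1/\gamma$ nodes. Suppose that, in each cascade, the direct transmission probabilities satisfy*
$$\frac\gamma N\le p_{uv}\le\frac1{\gamma N}\quad(u\ne v),\qquad\sum_{v\neq u}p_{uv}\ge1+\gamma\quad\text{for all }u.$$
*There is a constant $C_\gamma$ such that, for large $N$ and conditionally on both outbreaks reaching $\lceil C_\gamma\log N\rceil$ nodes, each of $d(Z_1)$, $d(Z_2)$ and $d(Z_1-Z_2)$ is $O_\gamma(\log^4N)$.*

For comparison, the standard deviation of a major outbreak under homogeneous mixing is of order $\sqrt N$.

### 5.2 A logarithmic factor is necessary

One might expect $\|R\|_4=o(\sqrt{\operatorname{Var}Z})$ to be sufficient. On directed networks it is not.

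**Proposition 2.** *There are cascades with $n\to\infty$ for which $\|R\|_4=o(\sqrt{\operatorname{Var}Z})$, the rescaled uninfected weight converges to a lognormal law, and*
$$d(Z)\ge c\,\frac{\log n}{\log\log n}\,\|R\|_4$$
*for an absolute constant $c>0$.*

## 6 Conclusion

We bounded the error of the Gaussian model for cascade outcomes, and for paired comparisons, in terms of the second wave. The best possible power of $\log n$ in Theorem 1 lies between one and three.

The results concern final outcomes. They do not cover an SIR epidemic stopped on a fixed day or interventions triggered by incidence, and so they do not cover every feature of the simulator used in [1]. The constants have not been optimized for numerical use, and the second wave must still be bounded for the model at hand. It remains open whether the linear dependence on $T_0$ in Theorem 2 can be reduced.

# Supplementary Information

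## S1 Introduction

We fix notation here, bound second differences in Section S2, and prove Theorem 1 in Section S3. Sections S4 and S5 prove Theorem 2 and the propositions. The letter $C$ denotes absolute constants unless stated otherwise.

**Removing almost certain coins.** Call a coin heavy if $1-p_e<n^{-5}$. Let $Z_k'$ and $R_k'$ refer to the cascade in which heavy coins are permanently open. All heavy coins are open with probability at least $1-n^{-4}$, so $\mathbb E(R_k')^4\le2\mathbb ER_k^4$. By (2) and Cauchy–Schwarz,
$$\|Z_k'-Z_k\|_2\le n\|R_k\|_4(n^{-4})^{1/4}=\|R_k\|_4.$$
By (1), and since $R_k$ is at most the total weight, it suffices to prove Theorem 1 without heavy coins. We also discard coins with $p_e=0$.

**Revealing the coins gradually.** Put $w_e=-\log(1-p_e)$, so that $\sum_ew_e\le5n^2$. For vectors indexed by coins, define
$$\langle a,b\rangle=\sum_ew_ea_eb_e,\qquad\|a\|^2=\langle a,a\rangle,\qquad a[\mathcal I]=\sum_{e\in\mathcal I}w_ea_e.$$
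Take independent Poisson processes $N_e(t)$ with rates $w_e$, and realize $\omega=\{e:N_e(1)\ge1\}$. A subscript $t$ on $\mathbb P$, $\mathbb E$, $\operatorname{Var}$ or $\operatorname{Cov}$ denotes conditioning on the history up to time $t$. We set
$$\bar t=1-t,\qquad\rho(t)=\min\{1/\bar t,\,5n^2\},\qquad\Lambda=\int_0^1\rho(t)\,dt=1+\log(5n^2).$$

For a function $X$ of $\omega$, let $D_eX=X(\omega\cup\{e\})-X(\omega)$. The martingale $\mathbb E_tX$ has finite variation, and jumps by $\mathbb E_{t-}D_eX$ when $N_e$ jumps. Taking expected quadratic covariations gives
$$\operatorname{Cov}_s(X,Y)=\mathbb E_s\int_s^1\langle\mathbb E_tDX,\mathbb E_tDY\rangle\,dt.\tag{S1}$$

## S2 Second differences of a cascade

Fix one cascade. For a node set $I$, let $I^+$ be the set of nodes reachable from $I$, and $I^-$ the set of nodes from which $I$ is reachable. If $I^+\cap J^-=\emptyset$, let $\operatorname{cut}(I,J)$ be the set of coins on arcs from $I^+$ to $J^-$. Otherwise, let it be empty. All coins in a cut are closed.

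**Lemma 1.** *For fixed node sets $I,J$, a fixed vector $a\ge0$, and $t<1$, $x>0$,*
$$\mathbb P_t\Big(a[\operatorname{cut}(I,J)]>7\|a\|\sqrt{x/\bar t}\Big)\le6e^{-x}.$$

*Proof.* Normalize so that $\bar t\|a\|^2=1$. We must bound $\bar t\,a[\operatorname{cut}(I,J)]$ by $7\sqrt x$. Entries with $a_e>x^{-1/2}$ contribute at most $\sqrt x\,\bar t\|a\|^2=\sqrt x$. Let $a'$ be $a$ with these entries set to zero.

The variables $\eta_e=N_e(1)-N_e(t)$ are independent and Poisson with means $\bar tw_e$. For a set of coins $\mathcal I$, put
$$\Phi(\mathcal I)=\sum_{e\in\mathcal I}a'_e(\eta_e-\bar tw_e).$$
Since $e^y-1-y\le y^2$ for $|y|\le1$,
$$\mathbb E_t\exp\big(\pm\sqrt x\,a'_e(\eta_e-\bar tw_e)\big)\le\exp(x\bar tw_ea_e^2).$$
Suppose that $\mathcal I$ is the set examined by a procedure that adaptively reveals the $\eta_e$ one at a time. Optional stopping gives $\mathbb E_te^{\pm\sqrt x\Phi(\mathcal I)}\le e^x$. Hence $|\Phi(\mathcal I)|\le2\sqrt x$, except with probability $2e^{-x}$.

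Let $\mathcal I_1$ contain the coins on arcs with tail in $I^+$, and $\mathcal I_2$ those on arcs with head in $J^-$. A forward search examines exactly $\mathcal I_1$, and a backward search examines exactly $\mathcal I_2$. Running one after the other examines $\mathcal I_1\cup\mathcal I_2$. If $I^+\cap J^-=\emptyset$, then $\mathcal I_1\cap\mathcal I_2$ is the cut, and $\eta_e=0$ on it. Therefore
$$\bar t\,a'[\operatorname{cut}(I,J)]=\Phi(\mathcal I_1\cup\mathcal I_2)-\Phi(\mathcal I_1)-\Phi(\mathcal I_2).$$
The right-hand side is at most $6\sqrt x$, except with probability $6e^{-x}$. ∎

**Lemma 2.** *Let $\alpha$ be a measure on a finite set covered by a family of at most $n$ subsets. Suppose that, for every $k$, each union of $k$ members has measure at most $H\sqrt k$. Then the points can be assigned levels $\ell\in\{0,\dots,\lfloor\log_2n\rfloor\}$ such that, for every $j$ and every member $B$,*
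$$\alpha\{\ell=j\}\le H2^{(j+1)/2},\qquad\alpha(B\cap\{\ell\ge j\})\le H2^{-j/2}.$$

*Proof.* Order the members greedily, each time choosing one that covers the most uncovered measure. The gains $g_1\ge g_2\ge\cdots$ satisfy $kg_k\le H\sqrt k$. Give level $\lfloor\log_2k\rfloor$ to a point first covered at step $k$.

Level $j$ is covered by fewer than $2^{j+1}$ members, which proves the first bound. Points of level at least $j$, if there are any, are uncovered before step $2^j$. Each member therefore contains at most $g_{2^j}\le H2^{-j/2}$ of their measure. ∎

**Lemma 3.** *We have $|D_eZ|\le R$ and $|D_eD_fZ|\le R$. There are a number $1\le\kappa\le C\log n$ and nonnegative functions $\Psi_a(\omega)$, indexed by vectors $a\ge0$, such that for all $a,b\ge0$ and $t<1$,*
$$\mathcal B(a,b):=\sum_{e,f}w_ew_fa_eb_f|D_eD_fZ|\le R\,\Psi_a\Psi_b,\tag{S2}$$
$$(\mathbb E_t\Psi_a^4)^{1/4}\le\kappa\sqrt{\rho(t)}\,\|a\|.\tag{S3}$$

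*Proof.* **Step 1: the differences.** Coins not used by the cascade contribute nothing. For coins on arcs $e=(x,u)$ and $f=(v,y)$, we have $D_eZ=\mathbf 1\{x\in F\}c(A_u)$ and
$$D_eD_fZ=\begin{cases}-c(A_u\cap A_y)&x,v\in F,\\ \mathbf 1\{v\in A_u\}\,c(A_y\setminus A_u)&x\in F,\ v\notin F,\\ 0&x,v\notin F.\end{cases}$$
The remaining case is symmetric, and the formula includes $e=f$. This proves the first assertion.

For $z\notin F$, let $B_z=\{u:z\in A_u\}$. This is $\{z\}^-$, and it is disjoint from $F$. For $u\notin F$, let $\alpha_a(u)=a[\text{coins on arcs from }F\text{ to }u]$. Write $b[v,y]$ for the corresponding $b$-weight of arcs from $v$ to $y$. Then
$$\mathcal B(a,b)=\mathcal P(a,b)+\mathcal S(a,b)+\mathcal S(b,a),$$
where the contributions of arcs in parallel and in series are
$$\mathcal P(a,b)=\sum_{z\notin F}c_z\,\alpha_a(B_z)\alpha_b(B_z),$$
$$\mathcal S(a,b)=\sum_{u\notin F}\alpha_a(u)\sum_{v\in A_u}\sum_{y\notin F}b[v,y]\,c(A_y\setminus A_u).$$

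**Step 2: uniform bounds on cuts.** Define
$$H_a=\max_{\emptyset\ne J\subseteq V}\frac{a[\operatorname{cut}(S,J)]}{\sqrt{|J|}}.$$
For $h\geq0$, apply Lemma 1 with $x=|J|(\log n+h)$. A union bound gives
$$\mathbb P_t\big(\bar tH_a^2>49\|a\|^2(\log n+h)\big)\le6\sum_{k\ge1}\binom nk n^{-k}e^{-kh}\le11e^{-h}.$$
Also, $H_a\le\sum_ew_ea_e\le\sqrt{5n^2}\,\|a\|$. Together these imply
$$\mathbb E_tH_a^4\le C\log^2n\,\rho(t)^2\|a\|^4.\tag{S4}$$

Next, give each node $z$ an independent exponential clock $\xi_z$ of rate $c_z$, with $\xi_z=\infty$ if $c_z=0$. Put $J_\lambda=\{z\notin F:\xi_z\le\lambda\}$ and
$$H_a'=\max_{\lambda>0}\ \max_{\emptyset\ne I\subseteq V\setminus F}\frac{a[\operatorname{cut}'(I,J_\lambda)]}{\sqrt{|I|}}.$$
Here $\operatorname{cut}'$ is computed in the network induced on $V\setminus F$, and an empty maximum is zero.

The event $\{F=F_0\}$ depends only on arcs with tail in $F_0$. Conditioning on $F$ and the clocks therefore leaves the $\mathbb P_t$-law of the induced network unchanged. There are at most $n$ distinct nonempty sets $J_\lambda$. The same union bound, with an extra factor $n$, shows that $H_a'$ satisfies (S4). By Jensen's inequality, so does its average over the clocks, $\bar H_a=\mathbb E_\xi H'_a$. Thus
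$$\Psi_a=\sqrt{15L}\,(H_a+\bar H_a),\qquad L=1+\log_2n,$$
satisfies (S3).

**Step 3: arcs in parallel.** For $J\subseteq V\setminus F$,
$$\alpha_a\Big(\bigcup_{z\in J}B_z\Big)=a[\operatorname{cut}(S,J)]\le H_a\sqrt{|J|}.$$
Lemma 2 supplies levels $\ell_a$ for $\alpha_a$, and likewise levels $\ell_b$ for $\alpha_b$. Expand $\mathcal P(a,b)$ as the sum of $c_z\alpha_a(u)\alpha_b(y)$ over $z\notin F$ and $u,y\in B_z$. Terms with $\ell_a(u)=j\le\ell_b(y)$ contribute at most
$$\sum_{u:\,\ell_a(u)=j}\alpha_a(u)\sum_{z\in A_u}c_z\,H_b2^{-j/2}\le\sqrt2\,RH_aH_b.$$
Summing over $j$, and treating the opposite order symmetrically, gives
$$\mathcal P(a,b)\le2\sqrt2\,LRH_aH_b.$$

**Step 4: arcs in series.** We may assume $R>0$. Let $G=(J_{1/R})^-$, which is disjoint from $F$. For $u,y\notin F$,
$$\mathbb P_\xi(u\notin G,\ y\in G)=e^{-c(A_u)/R}\big(1-e^{-c(A_y\setminus A_u)/R}\big)\ge\frac{c(A_y\setminus A_u)}{5R}.$$
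Put $U=V\setminus(F\cup G)$ and $\beta(v)=\sum_{y\in G}b[v,y]$. It follows that
$$\mathcal S(a,b)\le5R\;\mathbb E_\xi\sum_{u\in U}\sum_{v\in A_u}\alpha_a(u)\beta(v).\tag{S5}$$

If $u\in U$, then $A_u\subseteq U$. Hence, for $I\subseteq U$,
$$\beta\Big(\bigcup_{u\in I}A_u\Big)=b[\operatorname{cut}'(I,J_{1/R})]\le H_b'\sqrt{|I|}.$$
Lemma 2, applied to the family $(A_u)_{u\in U}$, supplies levels $\ell'$ for $\beta$. In the double sum in (S5), pairs with $\ell_a(u)=j\le\ell'(v)$ contribute at most
$$\alpha_a\{\ell_a=j\}\,H_b'2^{-j/2}\le\sqrt2H_aH_b'.$$
Since $v\in A_u$ means $u\in B_v$, pairs with $\ell'(v)=j<\ell_a(u)$ contribute at most
$$\beta\{\ell'=j\}\,H_a2^{-j/2}\le\sqrt2H_aH_b'.$$
Therefore $\mathcal S(a,b)\le10\sqrt2\,LRH_a\bar H_b$. Adding the three contributions to $\mathcal B(a,b)$ proves (S2). ∎

## S3 Normal approximation

Let $X=\sum_k\theta_kZ_k$, and write
$$\sigma_s^2=\operatorname{Var}_sX,\qquad r_s=\sum_k|\theta_k|(\mathbb E_sR_k^4)^{1/4},\qquad r=\sum_k|\theta_k|\,\|R_k\|_4.$$
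Minkowski's inequality gives $\|r_s\|_4\le r$. Put $M=\kappa^2\Lambda$, so that $1\le M\le C\log^3n$. The function $\nu=\rho/\Lambda$ is a probability density on $[0,1]$. We write $(DX)^2$ for the vector with entries $(D_eX)^2$.

**Lemma 4.** *For every $s<1$ and every vector $a$ determined by the history up to time $s$,*
$$\operatorname{Var}_s\langle a,DX\rangle\le M^2\nu(s)\,r_s^2\|a\|^2,\tag{S6}$$
$$\|\mathbb E_s(DX)^2\|^2\le2M^2\nu(s)\,(r_s^2\sigma_s^2+r_s^4).\tag{S7}$$

*Proof.* After conditioning, $a$ is deterministic. For one cascade, duality, Lemma 3 and Cauchy–Schwarz give, for $t\ge s$,
$$\|\mathbb E_tD\langle a,DZ\rangle\|\le\sup_{\|b\|=1}\mathbb E_t[R\Psi_{|a|}\Psi_{|b|}]\le\kappa\sqrt{\rho(t)}\,\big(\mathbb E_t[R^2\Psi_{|a|}^2]\big)^{1/2}.$$
By (S1) and (S3),
$$\operatorname{Var}_s\langle a,DZ\rangle\le\kappa^2\Lambda\,\mathbb E_s[R^2\Psi_{|a|}^2]\le\kappa^4\Lambda\rho(s)(\mathbb E_sR^4)^{1/2}\|a\|^2.$$
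The triangle inequality for standard deviations now proves (S6).

For (S7), let $\eta_e=N_e(1)-N_e(s)$. For a bounded vector-valued function $v$ of $\eta$, define
$$\delta(v)=\sum_e\big(\eta_e\,v_e(\eta-\mathbf 1_e)-\bar sw_e\,v_e(\eta)\big).$$
The duality and isometry formulas for this Poisson divergence [18] state that, for bounded $Y$,
$$\mathbb E_s[Y\delta(v)]=\bar s\,\mathbb E_s\langle v,DY\rangle,$$
$$\mathbb E_s\delta(v)^2=\bar s\,\mathbb E_s\|v\|^2+\bar s^2\,\mathbb E_s\sum_{e,f}w_ew_f(D_fv_e)(D_ev_f).$$
Take $v=aDZ$, with entries $a_eD_eZ$. Lemma 3 and $\bar s\rho(s)\le1$ give
$$\mathbb E_s\delta(aDZ)^2\le\bar s\|a\|^2\mathbb E_sR^2+\bar s^2\mathbb E_s[R^2\Psi_{|a|}^2]\le2\kappa^2\bar s\|a\|^2(\mathbb E_sR^4)^{1/2}.$$
Since $\delta$ is linear, $\mathbb E_s\delta(aDX)^2\le2\kappa^2\bar s\|a\|^2r_s^2$. The duality formula with $Y=X-\mathbb E_sX$ yields
$$\bar s\,\langle a,\mathbb E_s(DX)^2\rangle\le\sqrt{2\bar s}\,\kappa r_s\sigma_s\|a\|.$$
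Thus $\|\mathbb E_s(DX)^2\|^2\le2\kappa^2r_s^2\sigma_s^2/\bar s$. The same quantity is at most $5n^2r_s^4$, because $\mathbb E_s(D_eX)^2\le r_s^2$. Use the first bound when $\rho(s)=1/\bar s$, and the second otherwise. ∎

**Proof of Theorem 1.** Let $\mu=\mathbb EX$ and $\sigma^2=\operatorname{Var}X$. Since $d(X)\le2\sigma$, we may assume $\sigma>Mr$. Define
$$g_t=\mathbb E_tDX,\qquad Q=\int_0^1\|g_t\|^2dt,\qquad\Gamma=\int_0^1\langle g_t,DX\rangle\,dt.$$
By (S1), $\mathbb EQ=\sigma^2$.

*Concentration of $Q$.* Again by (S1),
$$\mathbb E_sQ=\int_0^s\|g_t\|^2dt+\sigma_s^2.$$
This martingale has finite variation. Its jump upon an arrival of coin $e$, expressed in the state before the arrival, is
$$\Delta_s(e)=2\operatorname{Cov}_s(X,D_eX)+\operatorname{Var}_s(D_eX).$$
Duality and (S6) give $\|\operatorname{Cov}_s(X,DX)\|^2\le M^2\nu(s)r_s^2\sigma_s^2$. Together with (S7), this gives
$$\|\Delta_s\|^2\le12M^2\nu(s)(r_s^2\sigma_s^2+r_s^4).$$
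Let $q^2=\operatorname{Var}Q=\mathbb E\int_0^1\|\Delta_s\|^2ds$. Since $\sigma_s^2\le\mathbb E_sQ$,
$$\mathbb E[r_s^2\sigma_s^2+r_s^4]\le r^2\|Q\|_2+r^4\le r^2(2\sigma^2+q).$$
Hence $q^2\le12M^2r^2(2\sigma^2+q)$. Using $Mr<\sigma$, we conclude that
$$q\le17Mr\sigma,\qquad\mathbb E[r_s^2\sigma_s^2+r_s^4]\le19r^2\sigma^2.\tag{S8}$$

*Concentration of $\Gamma$.* We have $\mathbb E_t\langle g_t,DX\rangle=\|g_t\|^2$. Applying (S6) with $a=g_t$, and then Cauchy–Schwarz, gives
$$\mathbb E|\Gamma-Q|\le M\,\mathbb E\int_0^1\sqrt{\nu(t)}\,r_t\|g_t\|\,dt\le Mr\sigma.$$
Therefore $\mathbb E|\Gamma-\sigma^2|\le18Mr\sigma$.

*Stein's equation.* Let $\psi$ be 1-Lipschitz and let $Y\sim\mathcal N(\mu,\sigma^2)$. By [19, Lemma 2.4], after rescaling, the equation
$$\sigma^2\varphi'(x)-(x-\mu)\varphi(x)=\psi(x)-\mathbb E\psi(Y)$$
has a solution with $|\varphi'|\le1/\sigma$ and $|\varphi''|\le2/\sigma^2$. Taylor's formula gives
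$$|D_e\varphi(X)-\varphi'(X)D_eX|\le(D_eX)^2/\sigma^2.$$
Apply (S1) to $X$ and $\varphi(X)$, and then use Cauchy–Schwarz, (S7) and (S8):
$$\big|\mathbb E[(X-\mu)\varphi(X)]-\mathbb E[\varphi'(X)\Gamma]\big|\le\frac1{\sigma^2}\mathbb E\int_0^1\|g_t\|\,\|\mathbb E_t(DX)^2\|\,dt\le7Mr.$$
Consequently $|\mathbb E\psi(X)-\mathbb E\psi(Y)|\le25Mr$. Taking the supremum over $\psi$ gives $d(X)\le25Mr$.

*The variance bound.* Consider one cascade of total weight at most $N$. For $a\ge0$,
$$\langle a,DZ\rangle=\sum_{z\notin F}c_z\alpha_a(B_z)\le\sqrt{N\mathcal P(a,a)}\le\sqrt{NR}\,\Psi_a.$$
As $DZ\ge0$, duality and (S3) give $\|\mathbb E_tDZ\|^2\le N\kappa^2\rho(t)\mathbb E_tR$. By (S1), $\operatorname{Var}Z\le MN\,\mathbb ER$. ∎

## S4 Censored outcomes

**Proof of Theorem 2.** A record $h$ of the start-up phase specifies the seeds, the set $\mathcal I_h$ of inspected coins, and their states. Given $h$, the other coins retain their independent laws.

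Draw two independent records $h,h'$ conditionally on $\mathcal E$, and an independent configuration $\omega$. Let $Z_k^h$ and $R_k^h$ be computed with the seeds and inspected states from $h$, and all other states from $\omega$. Put $X^h=\sum_k\theta_kZ_k^h$. Then $X^{h'}$ has the conditional law in the theorem.

Let $B=|\omega\cap\mathcal I_h|$. Relative to $h$, the record $h'$ supplies at most $T_0$ extra seeds and at most $T_0+B$ extra open coins. Monotonicity and (2) give
$$(Z_k^{h'}-Z_k^h)_+\le(2T_0+B)R_k^h.$$
The difference has a symmetric distribution, so
$$\|Z_k^{h'}-Z_k^h\|_2\le\sqrt2\,\|2T_0+B\|_4\;\mathbb E[R_k^4\mid\mathcal E]^{1/4}.\tag{S9}$$

To bound $B$, consider an unconditioned start-up phase. Let $o$ count the open coins found so far, and let $P$ be the sum of $p_e$ over inspected coins. Since $(1-p/2)e^{p/2}\le1$, the process $2^{-o}e^{P/2}$ is a supermartingale. At termination, $\mathbb Ee^{P/2}\le2^{T_0}$. Therefore
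$$\mathbb E(3/2)^B\le\mathbb E[e^{P/2}\mid\mathcal E]\le2^{T_0}/\pi,$$
which implies $\|B\|_4\le C(T_0+\log(1/\pi))$.

For fixed $h$, each $Z_k^h$ is a cascade outcome. Theorem 1 and (1) give
$$d(X^{h'})\le C\log^3n\sum_k|\theta_k|\,\mathbb E[(R_k^h)^4\mid h]^{1/4}+3\,\mathbb E[(X^{h'}-X^h)^2\mid h]^{1/2}.$$
Average over $h$, and apply Jensen's inequality and (S9). ∎

## S5 Proofs for the examples

**Proof of Proposition 1.** Constants in this proof depend on $\gamma$. Consider one cascade, merge its parallel arcs, and put $w_{uv}=-\log(1-p_{uv})$, with $p_{uu}=0$.

*Establishment.* Process infected nodes one at a time. While fewer than $\gamma^2N/2$ nodes are infected, the number of new infections at a step is a sum of independent indicators with mean at least $1+\gamma/2$. Let $Y_j$ count the unprocessed infected nodes after $j$ steps. For suitable small $\lambda,c>0$, the process $e^{-\lambda Y_j+cj}$ is a supermartingale during this phase. Thus
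$$\mathbb P(m\le|F|<\gamma^2N/2)\le e^{-cm}\qquad(m\ge1).$$
Choose $C_\gamma$ so that this is at most $N^{-4}$ for $m=\lceil C_\gamma\log N\rceil$. Taking $m=1$ shows that establishment has probability bounded away from zero. Increasing events are positively correlated by Harris's inequality, so joint establishment does too.

*The remaining network.* Now test arcs from infected to uninfected nodes one at a time. Let $\lambda_v$ be the sum of $w_{uv}$ over tested arcs into $v$. For each $z$,
$$\sum_vw_{vz}\,e^{\lambda_v}\,\mathbf 1\{v\text{ is uninfected}\}$$
is a martingale. Its increments and its total conditional variance are both $O(1/N)$. By Freedman's martingale Bernstein inequality [20], none of these $N$ martingales increases by more than $N^{-1/3}$, except with probability $Ne^{-cN^{1/3}}$.

At termination, $\lambda_v=\sum_{u\in F}w_{uv}$ for $v\notin F$. With $y_v=e^{\lambda_v}-1$, we obtain
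$$\sum_{v\notin F}y_vw_{vz}\le\lambda_z+N^{-1/3}\qquad(z\notin F).$$
If $|F|\ge\gamma^2N/2$, every $\lambda_z$ lies between two positive constants. The right-hand side is then at most $(1-c)y_z$.

*The second wave.* Fix an $F$ with these properties, and let $P=(p_{vz})_{v,z\notin F}$. Then $y^\top P\le(1-c)y^\top$, so the entries of $P^j$ sum to $O(N(1-c)^j)$. Since the entries of $P$ are $O(1/N)$, each row sum of $P^{j+1}$ is $O((1-c)^j)$. Hence $x=\sum_{j\ge0}P^j\mathbf 1$ satisfies $1\le x_v\le C$ and $Px=x-\mathbf 1$.

Given $F$, explore $A_v$ one node at a time. Processing $u$ changes the total $x$-weight of unprocessed nodes by an amount $\zeta$. For a small constant $\lambda>0$, conditionally on the past,
$$\mathbb Ee^{\lambda\zeta}\le\exp\big(\lambda(1+C\lambda)(x_u-1)-\lambda x_u\big)\le e^{-c}.$$
It follows that $\mathbb P(|A_v|>m\mid F)\le Ce^{-cm}$. A union bound over $v$, with $R\le N$ on the exceptional events, gives $\mathbb E[R^4\mid\mathcal E]=O(\log^4N)$ for the event $\mathcal E$ of joint establishment. Theorem 2 completes the proof. ∎

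**Proof of Proposition 2.** Let $k\ge4$ be even. Join one seed to $k^2$ hubs by arcs of probability $1/2$. For each set of $k$ hubs, add a node of weight one, with permanent arcs from those hubs. All other weights are zero. The number of nodes $n$ satisfies $\log n\asymp k\log k$.

The number $Y$ of uninfected hubs is $\mathrm{Bin}(k^2,1/2)$, and the uninfected weight is $\binom Yk$. The second wave is $\binom{Y-1}{k-1}$ if $Y\ge k$, and zero otherwise. Put $b=\binom{k^2/2}{k}$ and $\zeta=(2Y-k^2)/k$. Then $\zeta$ converges in law to a standard Gaussian $G$, and $\mathbb Ee^{t\zeta}\le e^{t^2/2}$ for all $t$. Consequently,
$$\frac1b\binom Yk=\prod_{i=0}^{k-1}\Big(1+\frac{k\zeta}{k^2-2i}\Big)\ \Longrightarrow\ e^G.$$
This ratio is at most $e^{2|\zeta|}$, so all its moments converge. Hence $\sqrt{\operatorname{Var}Z}\asymp b$ and $d(Z)/b\to d(e^G)>0$.

The same product estimate gives $R\le(2b/k)e^{2|\zeta|}$, so $\|R\|_4=O(b/k)$. Since $k\asymp\log n/\log\log n$, the proposition follows. ∎
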